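# Gradient Tracking over Dynamic Networks without Retuning: A Sharp Lower Bound on the Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether gradient tracking has a step-size that is safe on every switching undirected network, whatever its size and connectivity. Existing guarantees for time-varying networks bound the step-size from above by a quantity that vanishes with the connectivity. We show that, in continuous time, universally safe step-sizes exist and are exactly the *large* ones. We find the threshold in closed form. It depends on the degree and curvature bounds, and it differs between scalar and vector problems. Below it, alternating between two trees can cause exponential divergence. Above it, all trajectories converge, and they reach the optimizer from every admissible start if and only if the links with non-square-summable weights form a connected graph. The forward Euler discretization has no universally safe tuning. The adapt-then-combine discretization has one, and it allows the step-size of centralized gradient descent.

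**Note to Practitioners**—Link failures lower the connectivity of a network, and the usual tuning rules then demand a smaller step-size. If failures are bidirectional, this retuning can be avoided. Algorithm 1 is tuned once, from bounds on the node degrees and on the curvature of the costs. It tolerates outages of any length, provided that the links that keep returning connect the network.

## I. Introduction

Networks of mobile agents lose and regain links while they solve a common optimization problem. Doostmohammadian, Jiang, Liaquat, Aghasi and Zarrabi [1] study gradient tracking (GT) in this setting, with a step-size $\alpha$ and a separate sampling step $\eta$. They point out that symmetric weights stay balanced when a link is removed, so the weights need no redesign. Their step-size bound, however, is proportional to the algebraic connectivity, which link removal can decrease. This suggests a question: *is there a tuning that never needs redesign either?*

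On a fixed connected undirected graph, continuous-time GT needs no small step-size [2], and adapt-then-combine variants admit network-independent ones [3]. On switching graphs, the constant step-size guarantees known to us all shrink with the connectivity [4]–[7]. For example, if windows of $B$ steps contract the disagreement by a factor $1-\Delta$, the recent analyses [6], [7] take $\alpha=O(\Delta^2/B^2)$.

We answer the question exactly. For $\mu$-strongly convex, $\gamma$-smooth costs on $\mathbb R^m$ and weighted degrees at most $d$, define

$$
\alpha_1^*=d\left(\sqrt{\frac{2}{\mu^2}+\frac{2}{\gamma^2}}-\frac1\mu-\frac1\gamma\right),\qquad
\alpha_m^*=\frac{d\,(\gamma-\mu)^2}{2\mu\gamma(\gamma+\mu)}\quad(m\ge2). \tag{1}
$$

Continuous-time GT stays bounded for all such costs and all switching undirected networks if and only if $\alpha\ge\alpha_m^*$. For $\alpha>\alpha_m^*$ we also determine exactly which networks lead it to the optimizer (Theorems 1 and 2). The Euler scheme of [1] loses this property for every $(\alpha,\eta)$ (Theorem 3). The adapt-then-combine scheme of [8] retains it, even with $\alpha=1/\gamma$ (Theorem 4).

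Tuning without connectivity information is known for other algorithms. The closest result is due to Li, Chesi and Hong [9], who use passivity to obtain a sufficient weak-coupling condition for a proportional-integral method on uniformly jointly connected balanced digraphs. Fenchel dual gradient methods [10] are another example, and they solve a local optimization problem at each step. Neither analysis covers GT. In our proofs, the first term of the Lyapunov function is that of zero-gradient-sum algorithms [11]. The ranking function is a variant of the sorted sums of [12], and the cluster-point argument follows the Bregman monotonicity technique of [13].

**General Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $F^*$ is the convex conjugate of $F$, and $\mathcal C=\{\mathbf 1_n\otimes u:u\in\mathbb R^m\}$. We put

$$\kappa=\frac\gamma\mu,\qquad c=\frac12\Big(\frac1\mu+\frac1\gamma\Big),\qquad r=\frac12\Big(\frac1\mu-\frac1\gamma\Big).$$

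Thus $\alpha_1^*=2d(\sqrt{c^2+r^2}-c)<\alpha_2^*=dr^2/c<d/(2\mu)$. The letter $C$ denotes constants that depend only on $n,m,\mu,\gamma,d,\alpha,\eta$.

## II. Problem Statement

### A. Preliminaries

**Assumption 1.** The weight matrix $W(t)=\{w_{ij}(t)\}$ on $n$ nodes is symmetric, nonnegative and measurable in $t$. Its diagonal is zero and $\sum_jw_{ij}(t)\le d$.

This is the link-removal setting of [1], with the same weights for both exchanged variables. We assume neither connectivity nor a dwell time. Define the Laplacian $L(t)$ on $\mathbb R^{nm}$ by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. Then $0\preceq L\preceq2dI$.

Put $\omega_{ij}(k)=\int_k^{k+1}w_{ij}(t)\,dt$ in continuous time and $\omega_{ij}(k)=w_{ij}(k)$ in discrete time. Let $\mathcal G_\infty$ be the graph whose links satisfy

$$\sum_{k}\omega_{ij}(k)^2=\infty .$$

The network is *uniformly jointly connected* if there are $B\in\mathbb N$ and $\delta>0$ such that, for every $k$, the links with $\sum_{l=k}^{k+B-1}\omega_{ij}(l)\ge\delta$ form a connected graph.

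### B. Formulation

The agents minimize $F(x)=\sum_if_i(x_i)$ over $x\in\mathcal C$.

**Assumption 2.** Each $f_i:\mathbb R^m\to\mathbb R$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq\gamma I$ and $0<\mu<\gamma$.

Let $x^*$ be the optimizer and $p^*=\nabla F(x^*)$, so that $\sum_ip_i^*=0$. Agent $i$ holds an estimate $x_i$ and a tracker $y_i$. Define

$$p=\nabla F(x)-y,\qquad \xi=\nabla F^*(p).$$

All algorithms below conserve $\sum_ip_i$, so they can reach $(x^*,0)$ only if this sum is zero. We call such states *admissible*. The standard initialization $y=\nabla F(x)$ is admissible. An algorithm is *exact* on a network if $(x,y)\to(x^*,0)$ from every starting time and every admissible state.

Since $x=\nabla F^*(p+y)$, integrating $\nabla^2F^*$ along a segment gives

$$x-\xi=My,\qquad M=\operatorname{blockdiag}[M_i]=M^\top,\qquad \|M-cI\|\le r, \tag{2}$$

where $M$ depends on the state. The Bregman distance $D(u,p)=F(u)+F^*(p)-\langle u,p\rangle$ satisfies

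$$\frac1{2\gamma}\|\nabla F(u)-p\|^2\le D(u,p)\le\frac1{2\mu}\|\nabla F(u)-p\|^2. \tag{3}$$

At an admissible state $p-p^*\perp\mathcal C$. Convexity and (3) then give
$D(x^*,p)\le\langle\xi-x^*,p-p^*\rangle\le\operatorname{dist}(\xi,\mathcal C)\sqrt{2\gamma D(x^*,p)}$, that is,

$$D(x^*,p)\le2\gamma\operatorname{dist}(\xi,\mathcal C)^2. \tag{4}$$

## III. The Continuous-Time Model

### A. The Dynamics and Their Energy

The dynamics of [1] are

$$\dot x=-L(t)x-\alpha y,\qquad \dot y=-L(t)y+\frac{d}{dt}\nabla F(x). \tag{5}$$

The second equation says $\dot p=Ly$. In the variables $(x,p)$ the vector field is globally Lipschitz, so absolutely continuous solutions exist for all time and are unique. We use the network-independent function

$$V=D(x^*,p)+D(x,p).$$

By (3), it is comparable to $\|p-p^*\|^2+\|y\|^2$.

**Lemma 1.** *Along (5), for almost every $t$,*

$$\dot V=-\alpha\|y\|^2-2\langle My,Ly\rangle\le-(\alpha-\alpha_m^*)\|y\|^2. \tag{6}$$

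*Proof.* We have $\nabla_xV=y$ and $\nabla_pV=2\xi-x-x^*$. Since $L=L^\top$ and $Lx^*=0$,

$$\dot V=-\langle y,Lx\rangle-\alpha\|y\|^2+\langle2\xi-x,Ly\rangle=-\alpha\|y\|^2-2\langle x-\xi,Ly\rangle .$$

By (2), this is the identity in (6). For $v=Ly$ we have $\|v\|^2\le2d\langle y,v\rangle$, so

$$2\langle My,v\rangle\ge\frac cd\|v\|^2-2r\|y\|\|v\|\ge-\frac{dr^2}{c}\|y\|^2 .$$

This settles $m\ge2$. For $m=1$, write

$$\langle My,Ly\rangle=\sum_{i<j}w_{ij}(M_iy_i-M_jy_j)(y_i-y_j).$$

The quadratic form multiplying $w_{ij}$ is linear in $(M_i,M_j)\in[c-r,c+r]^2$. Its least eigenvalue is therefore concave, and is minimized at a corner of the square. The corner values are $0$ and $c-\sqrt{c^2+r^2}$. Now use $\sum_{i<j}w_{ij}(y_i^2+y_j^2)\le d\|y\|^2$. ∎

### B. Proof of Convergence

Inequality (6) has no disagreement term. We recover one from a ranking function. Let $\mathcal P$ be the set of $\pi\in\mathbb R^{nm}$ such that $(\pi_{1,l},\dots,\pi_{n,l})$ is a permutation of $(1,\dots,n)$ for each coordinate $l$. Put

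$$\Psi(u)=\max_{\pi\in\mathcal P}\langle\pi,u\rangle,\qquad \Theta(u)=\sum_{i<j}w_{ij}\|u_i-u_j\|.$$

**Lemma 2.** *Every $\pi$ attaining $\Psi(u)$ satisfies $\langle\pi,Lu\rangle\ge\Theta(u)$. In particular, $\frac12\|Lu\|\le\Theta(u)\le C\|Lu\|$.*

*Proof.* If $u_{i,l}>u_{j,l}$ then $\pi_{i,l}\ge\pi_{j,l}+1$, because otherwise exchanging the two entries would increase $\langle\pi,u\rangle$. Hence

$$\langle\pi,Lu\rangle=\sum_{i<j}w_{ij}\langle\pi_i-\pi_j,u_i-u_j\rangle\ge\sum_{i<j}w_{ij}\|u_i-u_j\|_1\ge\Theta(u).$$

The last assertion follows from the triangle and Cauchy–Schwarz inequalities. ∎

The next lemma serves both time models.

**Lemma 3.** *Consider an algorithm that preserves admissibility and leaves states with $y=0$ at rest when $W=0$. Suppose that, on every network, each admissible trajectory started at time $0$ has numbers $e_k\ge0$ and a nonincreasing sequence $E_k$, with $D(x^*,p(k))\le E_k\le V(k)$, such that for $k\ge1$:*

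- *(a) $\|y(k)\|\le Ce_k$ and $e_k^2\le C(E_{k-1}-E_{k+2})$;*
- *(b) $p_i(k+1)-p_i(k)=\sum_j\phi_{ij}(k)$, where $\phi_{ij}=-\phi_{ji}$ and $\|\phi_{ij}(k)\|\le C\omega_{ij}(k)e_k$;*
- *(c) $\omega_{ij}(k)\|\xi_i(k)-\xi_j(k)\|\le Ce_k$ for all $i,j$.*

*Then, along integer times:*

- *(i) on every network, $x$ converges and $y\to0$;*
- *(ii) the algorithm is exact if and only if $\mathcal G_\infty$ is connected;*
- *(iii) on uniformly jointly connected networks, $(x,y)\to(x^*,0)$ exponentially.*

*Proof.* (i) By (a), $\sum_ke_k^2\le CV(0)$ and $y(k)\to0$. The sequence $\xi(k)$ is bounded, since $D(x^*,p(k))\le E_0$. Let $\hat\xi$ be a cluster point, and put $\hat D_k=D(\hat\xi,p(k))$. Smoothness of $F^*$ and (b) give

$$
\begin{aligned}
\hat D_{k+1}-\hat D_k&\le\langle\xi(k)-\hat\xi,\,p(k+1)-p(k)\rangle+Ce_k^2\\
&\le Ce_k\sum_{i<j}\omega_{ij}(k)\big(\|\xi_i(k)-\xi_j(k)\|+\|\hat\xi_i-\hat\xi_j\|\big)+Ce_k^2 .
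\end{aligned}
$$

There is $\rho>0$ such that $\hat D_k\le\rho$ implies $\|\hat\xi_i-\hat\xi_j\|\le2\|\xi_i(k)-\xi_j(k)\|$ for all $i,j$. This is trivial when $\hat\xi_i=\hat\xi_j$, and follows from continuity for the other pairs. By (c),

$$\hat D_{k+1}\le\hat D_k+Ce_k^2\quad\text{whenever }\hat D_k\le\rho .$$

Given $\rho'\in(0,\rho]$, choose $k$ with $\hat D_k+C\sum_{l\ge k}e_l^2<\rho'$. By induction, $\hat D_l<\rho'$ for all $l\ge k$. Thus $\xi(k)\to\hat\xi$, and $x(k)\to\hat\xi$ by (2).

(ii) If $\hat\xi_i\ne\hat\xi_j$, then (c) makes $\omega_{ij}$ square-summable. Hence a connected $\mathcal G_\infty$ forces $\hat\xi\in\mathcal C$, and (4) gives $\hat\xi=x^*$.

Conversely, let $\mathcal S$ be a component of a disconnected $\mathcal G_\infty$. Fix $p^0$ with $\sum_ip_i^0=0$ and $\|\sum_{i\in\mathcal S}(p_i^0-p_i^*)\|=1$. Start at time $k_0$ from $x=\nabla F^*(p^0)$, $y=0$, and let $V^0$ be the value of $V$ there. Prepending one time unit without links makes (a)–(c) valid from $k_0$ onward. The flows $\phi_{ij}$ inside $\mathcal S$ cancel, so the total later change of $\sum_{i\in\mathcal S}p_i$ is at most

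$$C\sqrt{V^0}\,\Big(\sum_{k\ge k_0}\ \sum_{i\in\mathcal S,\,j\notin\mathcal S}\omega_{ij}(k)^2\Big)^{1/2}.$$

For large $k_0$ this is less than $1$, and then $p\not\to p^*$.

(iii) Here $C$ may also depend on $B$ and $\delta$. Put $s_k=\sum_{l=k}^{k+B-1}e_l$. By (b), $\|\xi(l)-\xi(k)\|\le Cs_k$ for $k\le l<k+B$. Summing (c) over this window gives $\delta\|\xi_i(k)-\xi_j(k)\|\le Cs_k$ on the links of a connected graph. Therefore $\operatorname{dist}(\xi(k),\mathcal C)\le Cs_k$. By (3), (4) and (a),

$$E_{k+B+1}\le V(k)\le Cs_k^2\le C(E_{k-1}-E_{k+B+1}).$$

Thus $E_k$ decays geometrically, and so does $V(k)\le CE_{k-1}$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\alpha\ge\alpha_m^*$, all trajectories of (5) are bounded. If $\alpha>\alpha_m^*$, then (i)–(iii) hold for admissible trajectories as $t\to\infty$.*

*Proof.* Boundedness follows from Lemma 1. For $\alpha>\alpha_m^*$, take

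$$E_k=V(k),\qquad e_k^2=\int_{k-1}^{k+2}\|y\|^2dt .$$

Lemma 1 gives the second part of (a). Choose $a\in[k-1,k]$ and $b\in[k+1,k+2]$ with $\|y(a)\|,\|y(b)\|\le e_k$. Since $\dot p=Ly$, the variation of $p$ on $[a,b]$ is at most $Ce_k$. From $x=\nabla F^*(p+y)$ we get $\|x(b)-x(a)\|\le Ce_k$.

The function $\Psi(x(t))$ is absolutely continuous. If $\pi$ is a maximizer at time $t$, then $s\mapsto\Psi(x(s))-\langle\pi,x(s)\rangle$ has a minimum at $t$. Hence, by Lemma 2, for almost every $t$,

$$\frac d{dt}\Psi(x)=\langle\pi,\dot x\rangle\le-\Theta(x)+C\|y\|.$$

Integrating, and using that $\Psi$ is Lipschitz, we obtain

$$\int_a^b\Theta(x(t))\,dt\le Ce_k. \tag{7}$$

As $\|\dot x\|\le2\Theta(x)+\alpha\|y\|$, the variation of $x$ on $[a,b]$ is at most $Ce_k$. The same then holds for $y=\nabla F(x)-p$. Consequently,

$$\|y(t)\|+\|x(t)-\xi(k)\|\le Ce_k\qquad(k\le t\le k+1). \tag{8}$$

This gives the rest of (a), and (b) with $\phi_{ij}(k)=\int_k^{k+1}w_{ij}(y_i-y_j)\,dt$. Together, (7) and (8) give (c). Lemma 3 applies, and (8) extends its conclusions to all times. ∎

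### C. Bounding $\alpha$ from Below

We first show that a single link can make $V$ increase. We then build a switching network that repeats this increase indefinitely.

**Lemma 4.** *Let $0<\alpha<\alpha_m^*$. There are $w\in(0,d)$ and symmetric $M_1,M_2$ with $\|M_i-cI\|\le r$ such that*

$$Q=\alpha I+MK+KM,\qquad M=\operatorname{blockdiag}[M_1,M_2],\qquad K=w\begin{pmatrix}I_m&-I_m\\-I_m&I_m\end{pmatrix},$$

*has a negative eigenvalue.*

*Proof.* For $m=1$, take $M_{1,2}=c\pm r$. The least eigenvalue of $MK+KM$ is $-(w/d)\alpha_1^*$.

For $m\ge2$, choose unit vectors $y_1,y_2,\nu$ with $y_1-y_2=(r/c)\nu$. Choose symmetric orthogonal matrices with $O_1y_1=-\nu$ and $O_2y_2=\nu$, and set $M_i=cI+rO_i$. Then $M_1y_1-M_2y_2=-r\nu$, so

$$y^\top(MK+KM)y=-2wr^2/c=-(w/d)\,\alpha_m^*\|y\|^2 .$$

In both cases take $w$ close to $d$. ∎

**Theorem 2.** *Let $0<\alpha<\alpha_m^*$. There are quadratic costs satisfying Assumption 2, a weighted graph with degrees below $d$, two of its spanning trees, and $T>0$ with the following property. If the network alternates between the trees every $T$ time units, then (5) has an exponentially diverging trajectory with $y(0)=\nabla F(x(0))$.*

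*Proof.* Take $w,M,K,Q$ from Lemma 4 and put $H=M^{-1}$. We will choose $T$, then an integer $N$, then a small weight $\varepsilon$.

*The network.* There are four hubs $(i,s)$, with $i\in\{1,2\}$ and $s=\pm1$. Hub $(i,s)$ has Hessian $M_i^{-1}$. Join $(1,s)$ to $(2,s)$ with weight $w$, and $(1,+1)$ to $(1,-1)$ with weight $\varepsilon$. There are also four groups $\Gamma_{i,s}$ of $N$ leaves, each leaf with Hessian $\gamma I$. In tree $q\in\{+1,-1\}$, every leaf of $\Gamma_{i,s}$ is joined to hub $(i,qs)$ with weight $\varepsilon$. The union of the trees has degrees at most $w+(2N+1)\varepsilon$, which is below $d$ for small $\varepsilon$.

*Reduction.* Consider states in which hub $(i,s)$ holds $s(x_i,y_i)$ and every leaf of $\Gamma_{i,s}$ holds $s(x_i',y_i')$. They form an invariant subspace, on which the Laplacian acts by

$$(x,x')\mapsto\big(Kx+\varepsilon K_1x-\varepsilon Nqx',\ \ \varepsilon(x'-qx)\big),\qquad K_1=\operatorname{diag}(N+2,N)\otimes I_m.$$

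Substitute $x=\varepsilon X$, $y=\varepsilon Y$, $y'=\varepsilon Z$ and $x'=u+\varepsilon Z/\gamma$, and write $\zeta=(X,Y)$. Then (5) becomes

$$\dot u=\frac{\varepsilon^2}{\gamma}(Z-qY),\qquad \dot Z=-\gamma(u+\alpha Z)+O(\varepsilon),\qquad \dot\zeta=\mathcal A\zeta+Nq\,\mathcal Bu+O(\varepsilon). \tag{9}$$

The remainders are linear in the state, with coefficients polynomial in $\varepsilon$, and

$$\mathcal A=\begin{pmatrix}-K&-\alpha I\\-HK&-K-\alpha H\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}I\\H\end{pmatrix}.$$

The system is invariant under $(q,\zeta)\mapsto(-q,-\zeta)$. Its transition matrix over one period is therefore $\Phi_\varepsilon^2$, where $\Phi_\varepsilon$ is the time-$T$ flow for $q=1$ followed by $\zeta\mapsto-\zeta$. In the splitting into $u\in\mathbb R^{2m}$ and $(Z,\zeta)$,

$$\Phi_\varepsilon=\begin{pmatrix}I+\varepsilon^2P_{11}&\varepsilon^2P_{12}\\P_{21}&P_{22}\end{pmatrix}.$$

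The blocks $P_{ab}$ are continuous at $\varepsilon=0$, and $(P_{11}\ P_{12})$ maps an initial state to $\gamma^{-1}\int_0^T(Z-Y)\,dt$.

*The limit $\varepsilon=0$.* Now $u$ is constant. We solve (9) with $q=1$ under the conditions $Z(T)=Z(0)$ and $\zeta(T)=-\zeta(0)$. The first forces $Z=-u/\alpha$. The second is equivalent to

$$\zeta=\mathcal I(\mathcal A\zeta+N\mathcal Bu),\qquad (\mathcal Ig)(t)=\frac12\Big(\int_0^tg-\int_t^Tg\Big).$$

In the supremum norm, $\|\mathcal I\|\le T/2$. For small $T$, the Neumann series gives the unique solution

$$\zeta(t)=N\Big[\big(t-\tfrac T2\big)\mathcal B+\tfrac12t(t-T)\mathcal A\mathcal B+O(T^3)\Big]u .$$

The lower block of $\mathcal{AB}$ is $-(HK+KH+\alpha H^2)=-HQH$. Hence the mean of $Y$ on $[0,T]$ is $NR_Tu$, where

$$R_T=\frac{T^2}{12}HQH+O(T^3)$$

does not depend on $N$. Uniqueness shows that $I-P_{22}$ is invertible at $\varepsilon=0$. The solution just found starts at $(Z,\zeta)=(I-P_{22})^{-1}P_{21}u$. Thus, at $\varepsilon=0$,

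$$G:=P_{11}+P_{12}(I-P_{22})^{-1}P_{21}=-\frac T\gamma\Big(\frac1\alpha I+NR_T\Big).$$

The matrix $HQH$ is congruent to $Q$, so it has a negative eigenvalue. Fix $T$ so small that $R_T$ has an eigenvalue with negative real part. Then fix $N$ so large that $G$ has one with positive real part.

*Perturbation.* As $\varepsilon\to0$, locally uniformly in $z\in\mathbb C$,

$$\varepsilon^{-4m}\det\big(\Phi_\varepsilon-(1+\varepsilon^2z)I\big)\longrightarrow\det\big(P_{22}|_{\varepsilon=0}-I\big)\det(G-zI).$$

By Hurwitz's theorem, for small $\varepsilon$ the matrix $\Phi_\varepsilon$ has an eigenvalue $1+\varepsilon^2z_\varepsilon$ with $\operatorname{Re}z_\varepsilon>0$. Its modulus exceeds $1$, so some real trajectory diverges exponentially. Linear terms in the costs do not affect (5), and we choose them so that $y(0)=\nabla F(x(0))$. ∎

**Remark 1.** The scalar case is not the worst case. For $\mu=d=1$ and $\gamma=3$, we have $\alpha_1^*=2(\sqrt5-2)/3<0.16<1/6=\alpha_2^*$. So $\alpha=0.16$ is safe for all scalar problems, but not for all planar ones.

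**Remark 2.** For balanced digraphs no step-size is universally safe (compare the instability of saddle-point dynamics in [14]). Take the directed 5-cycle with weight $w$ and all Hessians equal to $\gamma I$. The Laplacian eigenvalue $\ell=w(1-e^{2\pi\mathrm i/5})$ contributes to (5) the roots of $(z+\ell)^2+\alpha\gamma z=0$. One root is

$$z=\frac{4w^2\sin^2(\pi/5)}{\alpha\gamma}\,e^{2\pi\mathrm i/5}+O(w^3),$$

which has positive real part for small $w$.

## IV. The Discrete-Time Model: The Order of the Updates Matters

### A. The Euler Version

The node recursion of [1], which is DIGing [4] with mixing matrix $I-\eta L(k)$, reads

$$x^+=x-\eta Lx-\alpha y,\qquad y^+=y-\eta Ly+\nabla F(x^+)-\nabla F(x). \tag{10}$$

Here $\alpha/\eta$ plays the role of the step-size in (5).

**Theorem 3.** *Let $\alpha,\eta>0$, and let $n\ge\max\{4,4/(\alpha\gamma)\}$ be even. There are two trees on $n$ nodes satisfying Assumption 1, and quadratic costs with Hessians $\gamma I$, such that (10) diverges exponentially from a standard initialization when the trees alternate at every step.*

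*Proof.* It suffices to take $m=1$. Write $n=2(N+1)$. Take two adjacent hubs $s=\pm1$ and two groups $\Gamma_s$ of $N$ leaves. At step $k$, join $\Gamma_s$ to hub $(-1)^ks$. Give all links a weight $w>0$ with $(N+1)w\le d$ and $\ell:=\eta w<2$.

Seek a solution in which hub $s$ holds $s(-z)^k(a_1,b_1)$ and each leaf of $\Gamma_s$ holds $sz^k(a_2,b_2)$. Put

$$S=\operatorname{diag}(-z-1,\ z-1),\qquad \Lambda=\ell\begin{pmatrix}N+2&-N\\-1&1\end{pmatrix}.$$

Then (10) becomes $(S+\Lambda)a=-\alpha b$ and $(S+\Lambda)b=\gamma Sa$. A nonzero solution exists when the monic quartic $\chi(z)=\det[(S+\Lambda)^2+\alpha\gamma S]$ vanishes.

At $z=1$ we have $\det(S+\Lambda)=2\ell(\ell-1)$ and $[(S+\Lambda)^2]_{22}=\ell^2(N+1)$. Therefore

$$\chi(1)=\ell^2\big[4(1-\ell)^2-\alpha\gamma n\big]<0,$$

and $\chi$ has a real root $z>1$. Choose the linear terms of the costs as in Theorem 2. ∎

### B. The Adapt-then-Combine Version

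The recursion of [8] mixes each variable after its local update:

$$x^+=(I-\eta L)(x-\alpha y),\qquad y^+=(I-\eta L)\big(y+\nabla F(x^+)-\nabla F(x)\big). \tag{11}$$

Both exchanges of iteration $k$ use the same Laplacian $L=L(k)$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and suppose that*

$$0<\eta d<\frac13,\qquad \frac{\eta\,\alpha_2^*}{1-3\eta d}<\alpha\le\frac1\gamma. \tag{12}$$

*Then (i)–(iii) hold for the admissible trajectories of (11), for all $n$ and $m$.*

*Proof.* Put $U=V-\frac\alpha2\|y\|^2$. By (3) and $\alpha\le1/\gamma$, we have $D(x^*,p)\le U\le V$. Write

$$h=x^+-x,\qquad g=\nabla F(x^+)-\nabla F(x),\qquad \tilde y=y+g,\qquad v=\eta L\tilde y,$$

so that $y^+=\tilde y-v$ and $p^+=p+v$. Let $\beta=F(x)-F(x^+)+\langle\nabla F(x^+),h\rangle$. Convexity of $F^*$ and $\langle x^*,v\rangle=0$ give

$$V^+-V\le\langle\tilde y,h\rangle-\beta-\langle x^+,v\rangle+2\langle\xi^+,v\rangle .$$

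By symmetry of $L$, $\langle\tilde y,x^+\rangle=\langle y^+,x-\alpha y\rangle$. Hence $\langle\tilde y,h\rangle=-\langle v,x\rangle-\alpha\langle y^+,y\rangle$. Using (2) and $y^+-y=g-v$, we get

$$U^+-U\le-\alpha\|y^+\|^2-2\langle M^+y^+,v\rangle+\Big[\langle h,v\rangle+\frac\alpha2\|g-v\|^2-\beta\Big]. \tag{13}$$

The Bregman distance of a convex function with $\lambda$-Lipschitz gradient is at least $1/(2\lambda)$ times the squared difference of the gradients [15, Theorem 2.1.5]. Apply this to $F-\frac\mu2\|\cdot\|^2$ with $\lambda=1/\alpha-\mu$. Together with the Cauchy–Schwarz inequality, it gives

$$\frac\alpha2\|g-v\|^2\le\frac{\|g-\mu h\|^2}{2(1/\alpha-\mu)}+\frac{\|\mu h-v\|^2}{2\mu}\le\beta-\frac\mu2\|h\|^2+\frac{\|\mu h-v\|^2}{2\mu}.$$

So the bracket in (13) is at most $\|v\|^2/(2\mu)\le c\|v\|^2$.

Next, $\|v\|^2\le2\eta d\langle\tilde y,v\rangle$ implies $\langle y^+,v\rangle\ge(\frac1{2\eta d}-1)\|v\|^2$. With (2), we conclude that

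$$U^+-U\le-\alpha\|y^+\|^2+2r\|y^+\|\|v\|-c\Big(\frac1{\eta d}-3\Big)\|v\|^2\le-\sigma\|y^+\|^2, \tag{14}$$

where $\sigma=\alpha-\eta\alpha_2^*/(1-3\eta d)>0$.

We apply Lemma 3 with $E_k=U(k)$ and $e_k=\|y(k)\|+\|y(k+1)\|$. Condition (a) follows from (14). Since $\|\tilde y\|\le\|y^+\|/(1-2\eta d)$, condition (b) holds with $\phi_{ij}=\eta w_{ij}(\tilde y_i-\tilde y_j)$. Finally, $\mu\|h\|\le\|g\|\le\|\tilde y\|+\|y\|$, and (2) and (11) give

$$\eta L\xi=-h-\alpha y-\eta L(M-\alpha I)y. \tag{15}$$

Thus $\|L\xi\|\le Ce_k$, and Lemma 2 gives (c). ∎

**Remark 3.** For $m\ge2$, the lower bound in (12) is sharp as $\eta\to0$. Fix $\alpha/\eta<\alpha_2^*$, and hold each tree of Theorem 2 for $\lfloor T/\eta\rfloor$ steps. The transition matrix of (11) over one period tends to that of (5), so it is unstable for small $\eta$.

The following choice satisfies (12) with $\sigma\ge1/(2\gamma)$, because $\alpha_2^*<d/(2\mu)$.

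> **Algorithm 1: GT without retuning.**
> **Given:** local costs $f_i$ and the bounds $\mu,\gamma,d$.
> **Initialization:** $\alpha=1/\gamma$, $\eta=1/((\kappa+3)d)$, any $x_i(0)$, and $y_i(0)=\nabla f_i(x_i(0))$.
> **At iteration $k$, node $i$:**
> 1. exchanges $x_i-\alpha y_i$ with its current neighbors and computes $x_i^+$ by (11);
> 2. exchanges $y_i+\nabla f_i(x_i^+)-\nabla f_i(x_i)$ with the same neighbors and computes $y_i^+$ by (11).

### C. Behavior under Link Removal

*Outages.* Let the links of a fixed weighted graph fail and recover arbitrarily between iterations. Then $\mathcal G_\infty$ consists of the links that are active infinitely often. Algorithm 1 is exact if and only if these links connect the nodes, with no bound on the length of the outages.

*Fading.* Let $W(t)=(1+t)^{-\theta}W_0$, with $W_0$ connected and $\theta\ge0$. Under the conditions of Theorem 1 or 4, GT is exact if and only if $\theta\le1/2$. The averaging dynamics $\dot x=-L(t)x$ reach consensus for all $\theta\le1$. A network can therefore be connected at all times, and good enough for averaging, without being good enough for GT.

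*Rate.* Suppose that the algebraic connectivity stays at least $\lambda>0$, a value the agents need not know. For Algorithm 1, (15) gives $\eta\lambda\operatorname{dist}(\xi,\mathcal C)\le3e_k/\mu$. By (3) and (4), $U(k)\le19\gamma e_k^2/(\mu\eta\lambda)^2$. By (14), $e_k^2\le4\gamma\,(U(k-1)-U(k+1))$. Hence, for $k\ge1$ and every $n$,

$$U(k+1)\le\Big(1+\frac{\eta^2\lambda^2}{76\kappa^2}\Big)^{-1}U(k-1).$$

This bound is quadratic in the connectivity, like the tuned bound of [6], but its dependence on $\kappa$ is worse.

## V. Example: Regularized SVM

The local classification cost in [1] is the squared norm of the hyperplane normal plus a smoothed hinge loss. Add the square of the offset to the regularizer. Assumption 2 then holds with $\mu=2$ and a finite $\gamma$ that depends on the data. With the normalization $d=1$ of [1], we have $\alpha_m^*<1/4$.

By Theorem 1, any $\alpha\ge1/4$ makes (5) converge to the centralized regularized classifier on every undirected network whose graph $\mathcal G_\infty$ is connected. The same value works for every data set, every finite-dimensional feature map and every number of agents.

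## VI. Conclusions and Future Directions

The step-sizes that keep continuous-time GT bounded on all switching undirected networks form the interval $[\alpha_m^*,\infty)$. In its interior, exactness is equivalent to connectivity of $\mathcal G_\infty$. The adapt-then-combine ordering carries these guarantees over to discrete time, whereas the Euler ordering cannot.

The threshold is a worst case over all network sizes, and its value for a fixed $n$ remains open. So do the exact safe region of (11) away from $\eta=0$, and the best dependence of its rate on $\kappa$.

## References

[1] M. Doostmohammadian, W. Jiang, M. Liaquat, A. Aghasi, and H. Zarrabi, "Discretized distributed optimization over dynamic digraphs," arXiv:2311.07939, 2023.

[2] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," *Automatica*, vol. 147, 2023.

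[3] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[5] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[6] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[7] Y. Song, K. Huang, and S. Pu, "Distributed stochastic gradient tracking over time-varying networks: Linear speedup for smooth nonconvex optimization," arXiv:2612.42328, 2026.

[8] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE Conf. Decision and Control*, 2015.

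[9] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[10] X. Wu and J. Lu, "Fenchel dual gradient methods for distributed convex optimization over time-varying networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[11] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[13] H. H. Bauschke and J. M. Borwein, "Legendre functions and the method of random Bregman projections," *J. Convex Anal.*, vol. 4, 1997.

[14] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

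[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
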